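# A Calibrated Bayesian AUC for Trained Linear Classifiers in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the true area under the ROC curve (AUC) of a trained linear classifier can be inferred from its $N$ training scores alone. The classes are Gaussian, and the dimension, the unknown common covariance and the convex penalty are arbitrary. For the logistic loss and similar losses, we assume that the observed scores neither diverge nor collapse. We prove that shifting these scores along the loss gradient by a single scalar turns them, with probability tending to one, into the true class score means plus the true score deviation times an exactly standard normal vector. This yields a four-parameter Bayesian AUC with error of the optimal order $N^{-1/2}$ and credible intervals with asymptotically exact frequentist coverage. A closed-form version has a computable finite-sample error bound that also covers support vector machines.

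## 1. INTRODUCTION

Training a linear classifier on $N$ labelled samples in $\mathbb R^P$ assigns a score to each of them. The quality of the classifier depends on the scores of future samples, and is often summarized by the AUC. When data are scarce, the same samples must serve for both training and assessment.

Cross-validation does this by repeated training. Bayesian error estimation [1] needs only one fit, and Hassan, Huttunen, Niemi and Tohka [2] derived a closed-form Bayesian AUC (CBAUC) for Gaussian classes. They also observed that it tends to be optimistic. Apart from prior terms, the CBAUC fits two normal distributions to the training scores, as though the classifier had not seen them. Frequentist asymptotics of the Bayesian error estimator in growing dimension are available for linear discriminant analysis [3].

When $P$ is proportional to $N$, the distortion of the training scores is understood to first order. Their empirical distribution approaches a proximal transform of the test distribution [4, 5, 6]. Approximate leave-one-out methods undo the distortion using the feature matrix and derivatives of the fit [7, 8, 9], with guarantees for general penalties under strong convexity. Park and Lee [10] obtain single-fit inference for the realized performance of unpenalized logistic regression. Dimension-free upper bounds on the risk are given in [11].

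In this paper, we show that the distortion can be read from the scores themselves, without knowing the features, the penalty or even $P$. Let $u$ be the vector of training scores and $v$ the vector of loss derivatives. Let $\mathbf m$ and $s$ be the true class means and standard deviation of the trained classifier's scores. Proposition 1 states that, with probability tending to one,
$$u+\tau v=\mathbf m+s\,h,\qquad h\sim N(0,I_N),$$
for a scalar $\tau$. This describes the whole score vector in total variation. We know of no earlier result of this precision, even for a ridge penalty with $P$ proportional to $N$. Proposition 2 deduces that adding $\tau$ to the binormal model gives a calibrated posterior for the AUC of the classifier actually trained. Proposition 3 gives the finite-sample counterpart.

Our starting point is Gordon's auxiliary problem [12, 13] together with a Kac–Rice calculation. Kac–Rice formulas were applied to convex risk minimization in [14], and Panahi [15] compares zeros of Gaussian processes to study training dynamics. Here the calculation leaves a random weight, and the main task is to show that this weight averages to one conditionally on $h$. That step uses a generating-function argument in the spirit of work on conic intrinsic volumes [16, 17].

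## 2. BAYESIAN AUC OF A TRAINED CLASSIFIER

The labels $y_i\in\{1,2\}$ are fixed, with $n_y$ samples in class $y$. The rows of $X\in\mathbb R^{N\times P}$ are independent, with laws $N(\mu_{y_i},\Sigma)$. We allow $\Sigma$ to be singular, so a constant feature can supply an intercept. The weights $w$ minimize
$$L(Xw)+R(w),\qquad L(u)=\sum_i\ell_{y_i}(u_i).\tag{1}$$
The losses $\ell_y:\mathbb R\to\mathbb R$ are convex. The penalty $R:\mathbb R^P\to(-\infty,\infty]$ is any proper closed convex function that does not depend on $X$. The scores $u=Xw$ and multipliers $v$ satisfy $v\in\partial L(u)$ and $-X^Tv\in\partial R(w)$. If there are several pairs $(w,v)$, we take the one of least norm.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Our target is the random quantity
$$\mathrm{AUC}=\Phi\Big(\frac{m_2-m_1}{\sqrt2\,s}\Big),\qquad m_y=\mu_y\cdot w,\quad s^2=w^T\Sigma w .$$
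We write $\mathbf m=(m_{y_i})_{i\le N}$, and $x^\circ$ for a vector $x\in\mathbb R^N$ with its two class means subtracted.

The asymptotic results concern sequences of problems with $N\to\infty$, in which $P,\mu_1,\mu_2,\Sigma$ and $R$ may vary arbitrarily subject to two assumptions.

**(A1)** The losses are fixed and $C^3$, their first three derivatives are bounded, and $0<\ell_y''\le\Lambda$.

**(A2)** The ratio $n_1/N$ stays away from 0 and 1, and a minimizer exists with probability tending to one. For some constant $B$, the observable event
$$\mathcal E=\{\,|u|<B\sqrt N,\ \ |v^\circ|>\sqrt N/B\,\}$$
has probability bounded away from zero.

The logistic losses $\ell_1(u)=\log(1+e^u)$ and $\ell_2(u)=\log(1+e^{-u})$ satisfy (A1).

For $\theta=(m_1,m_2,s,\tau)$ with $s>0$ and $\tau>-1/\Lambda$, define $U=U_\theta(y,x)$ and $V=V_\theta(y,x)$ by
$$U+\tau V=m_y+sx,\qquad V=\ell_y'(U).$$
Put $\eta=(-m_1,-m_2,1,\tau)/s$ and $f_y(u)=(1_{y=1},1_{y=2},u,\ell_y'(u))$. For a standard normal $Z$, the variable $U_\theta(y,Z)$ has density
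$$p_\eta(u\mid y)=\varphi\big(\eta\cdot f_y(u)\big)\,\big(\eta_3+\eta_4\ell_y''(u)\big).$$

**Definition 1.** The *score posterior* is the density proportional to $\prod_i p_\eta(u_i\mid y_i)$ on the cone $\{\eta_3>0,\ \eta_3+\Lambda\eta_4>0\}$. The *score-based Bayesian AUC* (SBAUC) is the posterior mean of $\Phi((\eta_1-\eta_2)/\sqrt2)$.

The posterior is log-concave on $\mathbb R^4$. It is proper whenever the matrix $F$ with rows $(1_{y_i=1},1_{y_i=2},u_i,v_i)$ has full rank. It treats the scores as independent and the parameters as fixed, and neither is true. The following subsections show why it is nevertheless calibrated.

### 2.1 Auxiliary Problem

Write $X=M+GA$. Here $M$ has rows $\mu_{y_i}$, $G$ is an $N\times p$ standard normal matrix, $p=\operatorname{rank}\Sigma$ and $A^TA=\Sigma$. After a linear change of coordinates, $a=Aw$ consists of the first $p$ coordinates of $w$. Thus $s=|a|$. We put $\beta=|v|$.

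We first work with *smooth problems*. In these, $R$ and $\ell_y$ are $C^2$, $0<\ell_y''\le\Lambda$, and $\nabla^2R\succeq\varepsilon I$ for some $0<\varepsilon\le1/N$. The objective is
$$L(Xw+\zeta_v)+R(w)-\zeta_w\cdot w,$$
where $\zeta=(\zeta_w,\zeta_v)$ is independent of $G$ and uniform on a centred ball of radius at most $\varepsilon$. The scores are $u=Xw+\zeta_v$.

For fixed $N$, every problem is a limit of smooth ones. Replace $R$ by a mollified Moreau envelope plus a small multiple of the original squared norm. Unless (A1) holds, do the same with the conjugates $\ell_y^*$. Now let the radius, the mollification, the envelope parameter and the multiple tend to zero, in this order. The solutions converge to the least-norm solution whenever one exists, by the convergence of Tikhonov regularization [18, Theorem 23.44]. On this event, a diagonal sequence converges in probability.

In a smooth problem, $\nabla L$ maps $\mathbb R^N$ diffeomorphically onto an open box. Denote its inverse by $u(v)$, and put $D=\operatorname{diag}(\ell''_{y_i}(u_i))$. The solution $z^{\rm pr}$ is the unique $z=(w,v)$ satisfying
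$$\zeta=T_G(z):=\big(\nabla R(w)+X^Tv,\ \ u(v)-Xw\big).$$

Fix $\omega\in\mathbb R$ and $0\le\alpha<1/\Lambda$. Let $g\in\mathbb R^p$ and $h\in\mathbb R^N$ be standard normal, with $g,h,\zeta$ independent. The *auxiliary problem* is
$$\zeta=T(z):=\big(\nabla R(w)+M^Tv+A^T(\beta g+\nu a),\ \ u(v)+\tau v-Mw-sh\big),\tag{2}$$
where
$$\nu=\frac{h\cdot v-\omega\beta}{s},\qquad \tau=\frac{\omega s-g\cdot a}{\beta},\qquad r=\frac{\nu s}{\beta},\qquad t=\frac{(\tau+\alpha)\beta}{s}.$$
Call $z$ *admissible* if $s,\beta,r,t>0$. An admissible solution has a parameter $\theta=(m_1,m_2,s,\tau)$ and satisfies
$$u+\tau v=\mathbf m+sh+\zeta_v.\tag{3}$$

To compare the two problems, fix $z$ and put $\hat a=a/s$ and $\hat v=v/\beta$. Decompose $g=g_0\hat a+g_\perp$ and $h=h_0\hat v+h_\perp$ orthogonally, and set
$$x=g_0+h_0-\omega,\qquad G_0=x\,\hat v\hat a^T+\hat vg_\perp^T+h_\perp\hat a^T,\qquad X_0=M+G_0A.$$
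Let $\Pi_a$ project onto the part of the $a$-block orthogonal to $\hat a$, and define $\Pi_v$ likewise. Substitution and differentiation give
$$T(z)=T_{G_0}(z),\qquad T'(z)=K+\nu\Pi_a+(\tau+\alpha)\Pi_v,\qquad K=\begin{pmatrix}\nabla^2R&X_0^T\\-X_0&D^{-1}\end{pmatrix}-\alpha\Pi_v .$$
The symmetric part of $K$ is positive definite, so its principal minors are positive.

Use orthonormal bases of the two blocks that contain $\hat a$ and $\hat v$. Let $I$ and $J$ range over sets of basis vectors in the ranges of $\Pi_a$ and $\Pi_v$, respectively. Then
$$\det T'(z)=\sum_{I,J}\nu^{|I|}(\tau+\alpha)^{|J|}\det K_{(I\cup J)^c}=:\sum_{i,l}c_{il}\,\nu^i(\tau+\alpha)^l .\tag{4}$$
At an admissible point, draw $(I,J)$ with probability proportional to its term in (4). Let $k=|J|$, and let $j$ be $|I|$ plus an independent Poisson variable of mean $\alpha\nu$. Define the weight
$$W=(r+t)\Pr(j=k\mid z,g,h).$$
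Expectations for the auxiliary problem are always restricted to the event that it has an admissible solution, and are evaluated at that solution. A subscript indicates the value of $\omega$.

**Lemma 1.** *For a smooth problem, the following hold.*

*(a) There is at most one admissible solution of (2).*

*(b) For every measurable $\psi\ge0$,*
$$E_\omega[W\psi(z,\zeta)]=\varphi(\omega)\,E[\psi(z^{\rm pr},\zeta);\ s>0,\ \beta>0].$$

*(c) For every fixed $h$, real $\lambda$ and Borel set $\Theta$,*
$$\Pr\nolimits_{\omega+\lambda}(\theta\in\Theta,\ r>-\lambda\mid h)=E_\omega\big[(1-\lambda/r)^j\,e^{\lambda(t-\omega)-\lambda^2/2};\ \theta\in\Theta,\ r>\lambda\ \big|\ h\big].$$

*Proof.* (a) Let $z,z'$ be admissible. Eliminating $g$ and $h$ with the definitions of $\nu$ and $\tau$ gives
$$(T(z)-T(z'))\cdot(z-z')\ge\varepsilon|w-w'|^2+\frac{|v-v'|^2}{\Lambda}+(\nu+\nu')(ss'-a\cdot a')+(\tau+\tau')(\beta\beta'-v\cdot v').$$
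The third term is nonnegative, and the fourth is at least $-\alpha|v-v'|^2$. Hence $T$ is injective on the open set of admissible points.

(b) Let $p_\zeta$ be the density of $\zeta$. Changing variables from $\zeta$ to $z$, the two expectations become
$$\int E\big[\psi(z,T(z))\,p_\zeta(T(z))\,W\det T'(z);\ r,t>0\big]dz,\qquad \int E\big[\psi(z,T_G(z))\,p_\zeta(T_G(z))\det T_G'(z)\big]dz,$$
both over $s,\beta>0$. We compare the integrands at a fixed $z$.

Decompose $G=G_0+G_\perp$, where $G_0$ has the form above and $G_\perp$ maps $\hat a^\perp$ to $\hat v^\perp$. Then $x,g_\perp,h_\perp,G_\perp$ are independent and standard normal, and $T_G(z)=T_{G_0}(z)$. The matrix $T_G'(z)$ is $K+\alpha\Pi_v$ plus a skew matrix with blocks $G_\perp^T$ and $-G_\perp$.

In the permutation expansion of its determinant, a term survives averaging over $G_\perp$ only if the entries taken from the skew matrix form disjoint transpositions. Each transposition contributes $+1$. Two sets of size $i$ can be matched in $i!$ ways, so expanding also in $\alpha$ gives
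$$E_{G_\perp}\det T_G'(z)=\sum_{l\ge i}c_{il}\,i!\binom li\alpha^{l-i}=\sum_{l\ge i}c_{il}\frac{l!\,\alpha^{l-i}}{(l-i)!}.\tag{5}$$

In the auxiliary problem, $h_0=r+\omega$ and $g_0=\omega+\alpha\beta/s-t$. Hence $(r,t)$ has density $\varphi(\omega)\varphi(x)e^{\alpha\nu-rt}$. Since $\nu(\tau+\alpha)=rt$,
$$W\det T'(z)=(r+t)\,e^{-\alpha\nu}\sum_{l\ge i}c_{il}\frac{(rt)^l\alpha^{l-i}}{(l-i)!}.$$
The map $(r,t)\mapsto(x,\kappa)$ with $\kappa=rt$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with Jacobian $r+t$. Neither $c_{il}$ nor $T(z)$ depends on $\kappa$. The integral $\int\kappa^le^{-\kappa}d\kappa=l!$ therefore reproduces (5), with the extra factor $\varphi(\omega)$.

(c) Use the same change of variables with $h$ fixed. At fixed $z$, replace $(g,\omega)$ by $(g+\lambda\hat a,\omega+\lambda)$. This preserves $G_0$, $T(z)$, $K$, $\tau$ and $t$, and it replaces $r$ by $r-\lambda$. By (4), the determinant is multiplied by the mean of $(1-\lambda/r)^{|I|}$. The density of $g$ is multiplied by
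$$e^{-\lambda g_0-\lambda^2/2}=e^{\lambda(t-\omega)-\lambda^2/2}\,e^{-\lambda\alpha\nu/r}.$$
The last factor is the generating function of the Poisson variable at $1-\lambda/r$. ∎

### 2.2 Limiting Parameters

Let $h^\uparrow$ be $h$ sorted within each class, and let $q=Eh^\uparrow$ be the vector of normal scores. Put
$$\rho^2=E|h^\uparrow-q|^2=N-|q|^2 .$$
The expected squared 2-Wasserstein distance between a standard normal sample of size $n$ and its law is $O(\log\log n/n)$ [19]. Hence $\rho^2=O(\log\log N)$. Sorting is 1-Lipschitz, so Gaussian concentration gives
$$\Pr(|h^\uparrow-q|>\rho+x)\le e^{-x^2/2}.\tag{6}$$

Call $h$ *typical* if $|h^\uparrow-q|\le N^{1/4}$. Along typical vectors, the empirical law in each class tends to $N(0,1)$ in 2-Wasserstein distance. The sample averages below therefore converge locally uniformly in $\theta$. Their limits are expectations over $(y,Z)$, with $y$ drawn according to the limiting class proportions. We write $\|\cdot\|$ for the corresponding $L^2$ norm.

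**Lemma 2.** *Consider smooth problems satisfying (A1) and (A2), and set $\alpha=1/(2\Lambda)$. Every subsequence has a further subsequence with the following property. There are a point $\theta_0$ and sets $\mathcal G_N$ with $\Pr(g\in\mathcal G_N)\to1$ such that (2) has an admissible solution for large $N$, and $\theta\to\theta_0$. This holds uniformly over $g\in\mathcal G_N$, typical $h$, all $\zeta$ and bounded $\omega$.*

*The point $\theta_0$ lies in a compact set $\Theta_*\subset\mathbb R^2\times(0,\infty)\times[0,\infty)$ determined by the losses, $B$ and the bounds on $n_1/N$.*

*Proof.* We first locate $\theta_0$, using $\alpha=\omega=0$. Consider an admissible solution satisfying $\mathcal E$. Within each class, $v_i$ is an increasing $\Lambda$-Lipschitz function of $u_i$. Thus $u^\circ\cdot v^\circ\ge0$ and $|v^\circ|\le\Lambda|u^\circ|$. For large $N$, (3) gives
$$\max(|u^\circ|,\ \tau|v^\circ|)\le2s|h|.\tag{7}$$
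Since $\beta\le C\sqrt N$, it follows that $W\le r+t\le C|h|$. By Lemma 1(b) and the Cauchy–Schwarz inequality, such a solution exists with probability at least $c/N$. By (6), we may also require that $h$ be typical.

Then (7) gives $s\ge c$ and $\tau\le Cs$. The entries of $(\tau/s)v^\circ$ are bounded, and a fixed fraction of the entries of $h^\circ$ exceed that bound by one. Hence (3) gives $|u^\circ|\ge cs\sqrt N$, so $s\le C$. Taking class means in (3) bounds $m_1$ and $m_2$. These bounds define $\Theta_*$.

Cover $\Theta_*$ by $O(N^4)$ balls of radius $1/N$. One of them contains the parameter of such a solution with probability at least $cN^{-5}$. Pass to a subsequence along which its centre tends to a point $\theta_0$ and $n_1/N$ converges. The vectors $g'$ that admit a solution in this ball, for some typical $h'$ and some $\zeta'$, contain a set of Gaussian measure at least $cN^{-5}$. Let $\mathcal G_N$ be the $N^{1/4}$-neighbourhood of that set. Its measure tends to one by Gaussian concentration, whatever the dimension.

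Now fix $g\in\mathcal G_N$, a typical $h$, $\zeta$ and $\omega$. Primes denote a reference solution as above, with $|g-g'|\le N^{1/4}$. For $\theta$ near $\theta_0$, solve (3) for $u$ and $v$, and use the coordinates
$$\pi=(m_1,m_2,s,\tau|v|/\sqrt N).$$
The last coordinate has $\tau$-derivative $(\sqrt N|v|)^{-1}\sum_iv_i^2/(1+\tau D_{ii})$, which is bounded away from zero. The map $\theta\mapsto\pi$ thus has a $C^1$ inverse on a fixed small closed ball $\mathcal B$ around the limit $\pi_0$ of the images of $\theta_0$. These inverses converge uniformly, and $\tau>-\alpha$ on $\mathcal B$.

Set $\mathcal L_N(\pi)=L(u)/N$. Differentiating (3) and using $v\cdot d\hat v=0$ gives
$$\nabla\mathcal L_N=\frac1N\Big(\sum_{y_i=1}v_i,\ \sum_{y_i=2}v_i,\ h\cdot v,\ -\sqrt N|v|\Big).\tag{8}$$
Put $\pi(w)=\big(\mu_1\cdot w,\ \mu_2\cdot w,\ |a|,\ (\omega|a|-g\cdot a)/\sqrt N\big)$, and minimize
$$\Gamma(w)=R(w)-\zeta_w\cdot w+N\mathcal L_N(\pi(w))\qquad\text{subject to }\pi(w)\in\mathcal B.$$
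The point $w'$ is feasible because $\pi(w')\to\pi_0$, and a minimizer exists by coercivity. Strong convexity, equation (2) for $w'$, and $\nu'>0$ imply
$$R(w)-R(w')-\zeta_w'\cdot(w-w')\ge\tfrac\varepsilon2|w-w'|^2-v'\cdot M(w-w')-\beta'g'\cdot(a-a')-(h'\cdot v')(s-s').$$
The quadratic term absorbs the change from $\zeta'_w$ to $\zeta_w$ at a cost of at most $2\varepsilon$.

Let $b_0$ be the limit of (8) at $\theta_0$. Let $U,V,\tau$ correspond to $\pi(w)$, and $U_0,V_0$ to $\theta_0$. Uniformly over feasible $w$,
$$\begin{aligned}\frac{\Gamma(w)-\Gamma(w')}N+o(1)&\ge E\ell_y(U)-E\ell_y(U_0)-b_0\cdot(\pi(w)-\pi_0)\\&=E\big[\ell_y(U)-\ell_y(U_0)-V_0(U-U_0)\big]+\tau\big(\|V\|\|V_0\|-E[VV_0]\big)\\&\ge\tfrac12(\Lambda^{-1}-\alpha)\|V-V_0\|^2 .\end{aligned}$$
If $V=V_0$, then $U=U_0$ and $(\tau-\tau_0)V_0=m_y-m_{0,y}+(s-s_0)Z$. Since $V_0$ is bounded and strictly increasing in $Z$, this forces $\theta=\theta_0$.

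By compactness, the minimizer satisfies $\pi(w)\to\pi_0$. The constraint is therefore eventually inactive. By (8), the equation $\nabla\Gamma=0$ together with (3) is exactly (2). Finally,
$$\frac r{\sqrt N}\to r_0=\frac{E[ZV_0]}{\|V_0\|}>0,\qquad\frac t{\sqrt N}\to t_0=\frac{(\tau_0+\alpha)\|V_0\|}{s_0}>0,\tag{9}$$
so the solution is admissible. ∎

We also need one empirical process. Write $f_\theta(y,x)=f_y(U_\theta(y,x))$, and define
$$S_N(\theta)=N^{-1/2}\sum_i\big[\partial_xf_\theta(y_i,h_i)-h_if_\theta(y_i,h_i)\big].$$
The summands have mean zero by Gaussian integration by parts. By (A1), they are Lipschitz in $\theta$ near $\theta_0$, with constants polynomial in $h_i$. Thus
$$E|S_N(\theta)-S_N(\theta')|^6\le C|\theta-\theta'|^6 .$$
By Kolmogorov's criterion, $S_N$ is tight in the space of continuous functions on a box around $\theta_0$. The central limit theorem and another integration by parts give
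$$S_N(\theta_0)\Rightarrow N(0,\mathcal I),\qquad\mathcal I=E\big[f_{\theta_0}f_{\theta_0}^T+\partial_xf_{\theta_0}\,\partial_xf_{\theta_0}^T\big].\tag{10}$$
The matrix $\mathcal I$ is positive definite, because within each class $U_0$ is unbounded while $V_0$ is bounded and nonconstant.

### 2.3 Distribution of the Training Scores

We can now prove the first main result.

**Proposition 1.** *Assume (A1) and (A2). On an extension of the probability space there are a real random variable $\tau$ and a vector $h\sim N(0,I_N)$ such that*
$$\Pr(u+\tau v=\mathbf m+sh)\to1.$$
*Moreover, $\theta=(m_1,m_2,s,\tau)$ satisfies $\theta-\theta_N\to0$ in probability for some nonrandom $\theta_N\in\Theta_*$.*

*Proof.* We first treat smooth problems, with (3) as the desired equation. Work along a subsequence given by Lemma 2. Define a measure on $(z,\zeta,\tau,h)$ by
$$Q(\cdot)=\int_{\mathbb R}E_\omega\big[W;\ (z,\zeta,\tau,h)\in\cdot\,\big]\,d\omega .$$
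It is supported on (3). By Lemma 1(b), its $(z,\zeta)$-marginal is the law of $(z^{\rm pr},\zeta)$ restricted to $s,\beta>0$. In particular, its mass is at most one.

Fix $e>0$ and restrict $Q$ to $|\theta-\theta_0|\le e$. The density of its $h$-marginal with respect to $N(0,I_N)$ is
$$d_N(h)=\int_{\mathbb R}E_\omega\big[W;\ |\theta-\theta_0|\le e\ \big|\ h\big]\,d\omega.$$
We claim that $\liminf d_N(h)\ge1$ along every sequence of typical vectors $h$ whose functions $S_N$ lie in a fixed compact set. To prove this, we may assume that $S_N$ converges uniformly.

Fix $\omega$. By Lemma 2, choose $e_N\to0$ so that the event $|\theta-\theta_0|\le e_N$ has conditional probability tending to one under every $\omega+\lambda$ with $|\lambda|\le2$. We restrict to this event, on which (9) holds uniformly.

*The law of $j$.* Put $Y=j/r-(t-\omega)$. The logarithm of the integrand in Lemma 1(c) is
$$Yr\log\Big(1-\frac\lambda r\Big)+(t-\omega)\Big[r\log\Big(1-\frac\lambda r\Big)+\lambda\Big]-\frac{\lambda^2}2=-\lambda(1+o(1))Y-\frac{\lambda^2}2\Big(1+\frac{t_0}{r_0}\Big)+o(1),$$
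with uniform error terms. The left side of Lemma 1(c) tends to one. Taking $\lambda=\pm2$ bounds $E[e^{3|Y|/2}\mid h]$, which lets us drop the error terms when $|\lambda|\le1$. The moment generating function of $Y$ therefore converges near zero. Conditionally on $h$,
$$Y\Rightarrow Y_\infty\sim N(0,\,1+t_0/r_0).\tag{11}$$
This limit depends on the penalty only through $\theta_0$.

*The law of $k$.* Condition also on $g$, $\zeta$, $I$ and the Poisson variable. Delete the rows and columns in $I$, and take the Schur complement of the remaining $w$-block. By (4), the generating function of $k$ is proportional to
$$x\mapsto\det\big(I_N+x(\tau+\alpha)\Pi_vC\,\Pi_v\big).$$
Here $C^{-1}$ is $D^{-1}-\alpha\Pi_v$ plus a positive semidefinite matrix of rank at most $\operatorname{rank}X_0\le4$. Consequently, $k$ has the law of a sum of independent Bernoulli variables.

The matrices $\Pi_vC\,\Pi_v$ and $(D^{-1}-\alpha I_N)^{-1}$ differ by a matrix of rank at most 7. By eigenvalue interlacing, the mean and variance of $k$ are within $O(1)$ of
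$$\bar k=\sum_ib_i,\qquad\sigma^2=\sum_ib_i(1-b_i),\qquad b_i=\frac{(\tau+\alpha)D_{ii}}{1+\tau D_{ii}}.$$
We have $\sigma/\sqrt N\to\sigma_0>0$. The choice $\alpha>0$ ensures this even when $\tau_0=0$.

The point probabilities of a Bernoulli sum differ from the normal density with the same mean and variance by at most an absolute constant divided by the variance [20]. Hence the conditional probability of $k=j$ is
$$\sigma^{-1}\varphi\big((j-\bar k)/\sigma\big)+O(1/N).\tag{12}$$

*Averaging over $\omega$.* We have $t(r+\omega)=(\tau+\alpha)\,h\cdot v/s$ and $\partial_xV_\theta=s\ell_y''(U)/(1+\tau\ell_y''(U))$. Since $|\zeta_v|\le1/N$,
$$\frac{\bar k-t(r+\omega)}{\sqrt N}=\frac{\tau+\alpha}s\,[S_N(\theta)]_4+o(1)\to\xi.$$
The number $\xi$ does not depend on $\omega$, because $\theta\to\theta_0$ for every $\omega$. Therefore
$$\frac{j-\bar k}{\sqrt N}\Rightarrow r_0Y_\infty-(r_0+t_0)\,\omega-\xi .$$
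Let $\varphi_*$ be the centred normal density with variance $\sigma_0^2+r_0(r_0+t_0)$. By (11) and (12), the integrand defining $d_N(h)$ has lower limit at least
$$(r_0+t_0)\,\varphi_*\big((r_0+t_0)\omega+\xi\big).$$
This integrates to one in $\omega$ for every $\xi$, and Fatou's lemma proves the claim.

*The coupling.* By the claim, (6) and the tightness of $S_N$, we have $E\min(d_N(h),1)\to1$. Since $Q$ has mass at most one, its $h$-marginal approaches $N(0,I_N)$ in total variation, and $\theta\to\theta_0$ under $Q$. Given the data and $\zeta$, draw $(\tau,h)$ from the conditional law of $Q$ given $(z,\zeta)=(z^{\rm pr},\zeta)$. A maximal coupling then makes $h$ exactly standard normal by changing it with probability $o(1)$. This proves the result for smooth problems.

*Removal of the smoothing.* For the $n$-th smooth approximation of problem $N$, let $\delta_{N,n}$ be the infimum of the numbers $\delta$ with the following property. For some coupling and some $\theta_*\in\Theta_*$, both (3) and $|\theta-\theta_*|\le\delta$ hold with probability at least $1-\delta$.

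The event $\mathcal E$ is open, so every sufficiently fast choice $n=n(N)$ satisfies (A2) with the same $B$. What we have proved therefore gives $\limsup_n\delta_{N,n}\to0$ as $N\to\infty$.

Now fix $N$ and take nearly optimal couplings, setting $\tau=0$ where they fail. Pass to a subsequence in $n$ along which $\theta_*$ converges and the joint law of $X$, the original solution, $\tau$ and $h$ converges weakly. The required conditions are closed, and the smoothed solutions converge whenever a minimizer exists. The portmanteau theorem completes the proof. ∎

### 2.4 Calibration of the Posterior

**Proposition 2.** *Assume (A1) and (A2), and let $\hat\sigma$ be the posterior standard deviation of $\Phi((\eta_1-\eta_2)/\sqrt2)$. Then $\sqrt N\hat\sigma$ is bounded away from zero and infinity in probability, and*
$$\frac{\mathrm{SBAUC}-\mathrm{AUC}}{\hat\sigma}\Rightarrow N(0,1).$$
*For every $\delta\in(0,1)$, the equal-tailed credible interval of level $1-\delta$ contains the true AUC with probability tending to $1-\delta$.*

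*Proof.* Use the coupling of Proposition 1. It suffices to consider subsequences along which $\theta_N\to\theta_0$ and the class proportions converge. Let $\eta$ correspond to the random parameter $\theta$. It converges in probability to an interior point of the cone in Definition 1.

With probability tending to one, $u_i=U_\theta(y_i,h_i)$ for all $i$. The log posterior is, up to a constant,
$$l(\eta')=-\tfrac12|F\eta'|^2+\sum_i\log(\eta_3'+\eta_4'D_{ii}).$$
We have $F\eta=h$ and $\partial_xf_\theta(y_i,h_i)=(0,0,1,D_{ii})/(\eta_3+\eta_4D_{ii})$. Hence $\nabla l(\eta)=\sqrt NS_N(\theta)$, and tightness gives $S_N(\theta)=S_N(\theta_0)+o_P(1)$. By the uniform law of large numbers, $-\nabla^2l/N\to\mathcal I$ in probability, uniformly on shrinking neighbourhoods of $\eta$. Thus
$$l(\eta+x/\sqrt N)-l(\eta)=x\cdot S_N(\theta_0)-\tfrac12x^T\mathcal Ix+o_P(1),$$
uniformly on compact sets of $x$.

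By concavity, the left side is at most $C-c|x|$ for all $x$, with probability arbitrarily close to one. The posterior of $x$ therefore approaches $N(\mathcal I^{-1}S_N(\theta_0),\mathcal I^{-1})$ in total variation and in every moment.

The function $\eta'\mapsto\Phi((\eta_1'-\eta_2')/\sqrt2)$ has bounded second derivatives and equals the true AUC at $\eta$. Its gradient there converges to a vector $\gamma\ne0$. Consequently,
$$\sqrt N(\mathrm{SBAUC}-\mathrm{AUC})=\gamma^T\mathcal I^{-1}S_N(\theta_0)+o_P(1),\qquad N\hat\sigma^2\to\gamma^T\mathcal I^{-1}\gamma.$$
The endpoints of the credible interval are $\mathrm{SBAUC}\pm\Phi^{-1}(1-\delta/2)\hat\sigma+o_P(N^{-1/2})$. All assertions now follow from (10). ∎

The order $N^{-1/2}$ cannot be improved. The penalty may fix $w$, in which case we face an ordinary two-sample normal problem.

### 2.5 Closed-Form Estimator

We now drop (A1) and (A2). Order each class so that both $u_i$ and $v_i$ are nondecreasing, which is possible by convexity. Regress the normal scores on the four columns of $F$:
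$$\hat\eta=(F^TF)^{-1}F^Tq,\qquad\widehat{\mathrm{AUC}}=\Phi\Big(\frac{\hat\eta_1-\hat\eta_2}{\sqrt2}\Big).$$
This takes $O(N\log N)$ operations once $q$ is tabulated.

**Proposition 3.** *Let the convex losses, the convex penalty, $P$ and the class sizes be arbitrary. For $\delta\in(0,1)$, put*
$$\chi=\frac{|v|}{|v^\circ|},\qquad\Delta=\rho+2\sqrt{\log\big(16\chi^2\sqrt N/\delta\big)},\qquad\mathbf e=(1,-1,0,0)^T.$$
*With probability at least $1-\delta$, if (1) has a minimizer and $F$ has full rank, then $|F\eta-q|\le\Delta$ for the true $m_1,m_2,s$ and some $\tau\ge0$. In that case,*
$$|\widehat{\mathrm{AUC}}-\mathrm{AUC}|\le\frac\Delta{2\sqrt\pi}\sqrt{\mathbf e^T(F^TF)^{-1}\mathbf e}.$$

*Proof.* Consider a smooth problem, and apply Lemma 1(b) with $\alpha=\omega=0$. At an admissible solution, put $\tilde h=h+\zeta_v/s$. As $\tau>0$, ordering the scores also orders $\tilde h$, so (3) gives $F\eta=\tilde h^\uparrow$. Since $u^\circ\cdot v^\circ\ge0$, we have $\tau|v^\circ|\le s|\tilde h|$. Hence $W\le|h|+\chi|\tilde h|$.

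Restrict to $s\ge\sqrt\varepsilon$, so that $|\tilde h-h|\le\sqrt\varepsilon$. If the first assertion fails and $2^n\le\chi<2^{n+1}$, then
$$|\tilde h^\uparrow-q|>\rho+x_n,\qquad x_n^2=4\log(16\cdot4^n\sqrt N/\delta).$$
By the Cauchy–Schwarz inequality and (6), the upper limit of the failure probability as $\varepsilon\to0$ is at most
$$\sqrt{2\pi}\sum_{n\ge0}(1+2^{n+1})\sqrt N\,e^{-x_n^2/4}\le\frac{6\sqrt{2\pi}}{16}\,\delta<\delta.$$
In the original problem, full rank of $F$ implies $s>0$ almost surely. Failure is an open condition on $(u,v,m_1,m_2,s)$, so the bound passes to the limit.

Finally, $F(\hat\eta-\eta)$ is an orthogonal projection of $q-F\eta$, so its norm is at most $\Delta$. Apply the Cauchy–Schwarz inequality to $\mathbf e\cdot(\hat\eta-\eta)$, and use that $d\mapsto\Phi(d/\sqrt2)$ has Lipschitz constant $1/(2\sqrt\pi)$. ∎

## 3. EXAMPLES

We illustrate the results analytically in four settings.

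***Optimism of the Binormal Fit.*** For logistic regression, $v_i>0$ in class 1 and $v_i<0$ in class 2. Proposition 1 gives, for the class means,
$$\bar u_2-\bar u_1=m_2-m_1+\tau(\bar v_1-\bar v_2)+o_P(1),\qquad|u^\circ|^2/N\le s^2+o_P(1).$$
Suppose that the true AUC is at least $1/2$ and that $\tau$ stays away from zero. The binormal fit then overestimates the AUC by an amount that does not vanish. The CBAUC reduces to this fit when its prior terms are negligible, which gives an explanation for the bias reported in [2].

***High Dimensionality: $P\gg N$.*** Let the first feature be $N(\mp1,1)$ in the two classes, with its weight fixed at one. Let the other features be independent $N(0,N/P)$ noise with penalty $\lambda N|w|^2/2$ on their weights, and let $P/N\to\infty$. Their Gram matrix is $N(I_N+o_P(1))$ in operator norm. For the logistic loss, $u+v/\lambda$ therefore differs from the first column of $X$ by $o_P(\sqrt N)$. Thus (A2) holds and $\tau\to1/\lambda$. The binormal fit is inconsistent, while the SBAUC is calibrated however fast $P$ grows.

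***Support Vector Machines.*** For the hinge loss, $v_i=0$ beyond the margin. Suppose that at least $N/B$ samples of each class lie there and that $F$ has full rank. Then $\chi^2\le B$. On the event of Proposition 3, put $h=F\eta$ and $e=\hat\eta-\eta$. For the samples beyond the margin,
$$(Fe)_i=(e_{y_i}+e_3m_{y_i})+e_3s\,h_i .$$
When $\Delta/\sqrt N$ is small, these $h_i$ have bounded mean square and variance bounded below in each class, because $|h-q|\le\Delta$. Since $|Fe|\le\Delta$, both $e_y+e_3m_y$ and $e_3s$ are $O(\Delta/\sqrt N)$. Hence $|e_1-e_2|=O((1+|d|)\Delta/\sqrt N)$, where $d=(m_2-m_1)/s$. The decay of $\varphi$ absorbs the factor $1+|d|$, so
$$|\widehat{\mathrm{AUC}}-\mathrm{AUC}|\le C_B\sqrt{\log(N/\delta)/N}$$
for every convex penalty and every dimension.

***Model Selection.*** Given $H$ penalties fixed in advance, apply Proposition 3 with $\delta/H$ to each. The bounds then hold simultaneously, so they remain valid for whichever classifier is selected.

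## 4. Conclusions

For Gaussian classes and the smooth losses considered here, the effect of convex training on the scores is asymptotically a shift along the loss gradient, governed by one scalar. The scores identify this scalar. Including it in the Bayesian model gives calibrated inference for the AUC from a single fit, with no restriction on the dimension or covariance and no smoothness or strong convexity of the penalty.

The results rely on Gaussian classes and on a nonlinear loss derivative. For the squared loss, $F$ is singular and the method does not apply. If the scores nearly collapse, (A2) fails, and the bound of Proposition 3 remains valid but may be wide. Exact coverage is asymptotic, and we have not compared the interval widths with cross-validation numerically.
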